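# The Approximability of Assortment Problems When Products Can Flip Back

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential flips choice model for vertically differentiated products, the customer classes are arranged on a line, and any two options trade places in the preference lists at most once along it. We ask what becomes of assortment optimization over $n$ products when they may trade places up to $s$ times. For $s=2$, we solve the fixed cost problem in polynomial time and give an FPTAS for the space constrained problem. For every fixed $s$ and $\epsilon>0$, we give a polynomial-time $n^{\epsilon}$-approximation for the space constrained problem. For every fixed $s\ge3$ and $\tau\ge2$, and assuming the Exponential Time Hypothesis, we show that the best ratio attainable in time $2^{O(\log^\tau n)}$ is $n^{\Theta(1/(\tau\log\log n))}$, with or without the space constraint. Last, we show that with three flips the fixed cost problem is as hard to approximate as Label Cover, even when all fixed costs are equal. Under the same hypothesis, it is therefore strictly harder to approximate in quasi-polynomial time than the space constrained problem.

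## 1 Introduction

A retailer who chooses an assortment must predict how customers will substitute among the offered products. The nonparametric choice model does this by giving each customer class its own preference list. With arbitrary lists, the resulting assortment problem is NP-hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018), so good guarantees require structure.

One source of structure is that customers often differ along a single trait $\theta$, such as their taste for quality. In the model of Mussa and Rosen (1978), utilities are linear in $\theta$, so two products change order at most once as $\theta$ grows. Feldman and Paul (2019) abstract this property into the *sequential flips* model. They solve its fixed cost assortment problem by dynamic programming. They also prove that, for any random utility model, an approximation for the fixed cost problem yields one for the space constrained problem at the loss of a factor of about three.

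The rule that a product never flips back is restrictive. A specialized product may beat a general purpose one for customers with moderate $\theta$ and lose to it at both extremes. This happens under the ideal point utilities $v_i-b_i(\theta-x_i)^2$ when the coefficients $b_i$ differ. More generally, utilities that are polynomials of degree $s$ in $\theta$ allow $s$ flips per pair. We ask how the approximability of the assortment problems depends on $s$.

**Contributions.** We study the model in which the classes are given in an order along which each pair of options, including the no-purchase option, flips at most $s$ times. A $\rho$-approximation earns at least $1/\rho$ of the optimum. ETH denotes the Exponential Time Hypothesis.

First, for every fixed $s$, we give a deterministic algorithm for the space constrained problem that trades time for accuracy (Theorem 2.5 and Corollary 2.6). It attains the ratio $n^\epsilon$ in polynomial time for any fixed $\epsilon>0$. It attains $n^{O(1/(\tau\log\log n))}$ in time $2^{O(\log^\tau n)}$ for any fixed $\tau\ge2$.

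Second, we show that two flips remain tractable (Theorem 3.2). The fixed cost and cardinality constrained problems can be solved in polynomial time, and the space constrained problem has a fully polynomial-time approximation scheme (FPTAS).

Third, we show that tractability ends at three flips (Theorem 4.4). Even the unconstrained problem has no polynomial-time constant factor approximation unless P = NP. Under ETH, the quasi-polynomial guarantee of our algorithm is optimal for every fixed $s\ge3$, up to a factor in the exponent that depends only on $s$.

Fourth, we separate the two problems that Feldman and Paul relate (Theorem 4.6). With three flips and equal fixed costs, ETH rules out every ratio $n^{O(1/\log\log n)}$ for the fixed cost problem in quasi-polynomial time. Feldman and Paul ask whether their reduction can be reversed for exact algorithms, and observe that it can when the fixed costs are equal. We do not settle the exact question. Under ETH, our results show that the reverse direction fails for approximation algorithms, even with equal costs and a polynomial loss in the ratio.

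**Literature Review.** The case $s=1$ is studied by Pan and Honhon (2012) for linear utilities and by Feldman and Paul (2019) in general. It is essentially the single-crossing random utility model of Apesteguia et al. (2017). We know of no earlier assortment results for general models with $s\ge2$ flips.

The same restriction appears in voting under the name $s$-crossing. Finding a Chamberlin–Courant committee is polynomial for $s=1$ (Skowron et al. 2015) and $s=2$ (Constantinescu and Wattenhofer 2022), and NP-hard for $s=3$ (Misra et al. 2017). These results are the closest precedent for our threshold between two and three. In that problem, the objective agrees with the voters' rankings, so an algorithm need not check that each voter is assigned her favorite committee member. A retailer would gain by assigning customers to expensive products that they would not choose, and our algorithms must rule this out. The triangulation that we use for $s=2$ is an abstract Delaunay triangulation, in the spirit of Ackerman et al. (2020).

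The closest precedent for our time trade-off is the recursive algorithm of Bergé et al. (2023) for independent sets in graphs of bounded twin-width. Their algorithm is given a decomposition of its input. Ours searches for one by branching, following the container method of Kleitman and Winston (1982). It also uses a counting argument in the style of Davenport and Schinzel (1965) and a sampling step in the style of Clarkson and Shor (1989). Our lower bounds borrow the geometric prices of Aouad et al. (2018). Amplifying a gap by graph products is standard (Feige et al. 1996), and Bergé et al. discuss the lexicographic version that we use.

### 1.1 Organization

Section 2 defines the model and develops the algorithm for general $s$. Section 3 treats two flips, and Section 4 proves the lower bounds for three flips. Section 5 lists open questions. One construction is deferred to Appendix A.

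## 2 The Assortment Problems under Repeated Flips

Let $N=\{1,\dots,n\}$ be the products, let $0$ be the no-purchase option, and let $N^+=N\cup\{0\}$. Class $g\in\{1,\dots,m\}$ has weight $\lambda_g\ge0$ and a strict ranking $\succ_g$ of $N^+$. We say that $j$ *beats* $k$ at $g$ if $j\succ_g k$. When $S\subseteq N$ is offered, class $g$ chooses its best option $\pi_g(S)$ in $S\cup\{0\}$, and we say that this option *wins* $g$.

Product $j$ has revenue $r_j$, space consumption $c_j$ and fixed cost $f_j$. These are nonnegative rationals, and all three are zero for $j=0$. Write $\mathrm{Rev}(S)=\sum_g\lambda_g r_{\pi_g(S)}$ and $C(S)=\sum_{j\in S}c_j$. The **space constrained** and **fixed cost** problems are

$$\mathrm{OPT}_c=\max_{S:\,C(S)\le C}\mathrm{Rev}(S),\qquad \mathrm{OPT}_f=\max_{S}\Big[\mathrm{Rev}(S)-\sum_{j\in S}f_j\Big].$$

The **cardinality constrained** problem has all $c_j=1$, and the **unconstrained** problem has all $c_j=0$. We do not require the weights to sum to one, since a normalizing factor can be moved into the revenues.

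A pair of options *flips* between $g$ and $g+1$ if these classes rank it differently. In the **$s$-flips model**, every pair in $N^+$ flips at most $s$ times. After merging consecutive classes with equal lists, we have $m\le sn^2+1$. Logarithms are to base two unless indicated, and running times omit factors polynomial in the input length.

It is convenient to optimize over individual purchases. A *sale* is a pair $(j,g)$ with $j\succ_g0$, and its value is $w(j,g)=\lambda_gr_j$. For a set $X$ of sales, let $P(X)$ be the set of products that occur in $X$. We call $X$ *consistent* if $j\succeq_g k$ for all $(j,g)\in X$ and $k\in P(X)$. A consistent set has at most one sale per class. The following is immediate.

**Fact 2.1.** *If $X$ is consistent, then $\mathrm{Rev}(P(X))\ge w(X)$. Conversely, the sales made by an assortment $S$ form a consistent set $X$ with $P(X)\subseteq S$ and $w(X)=\mathrm{Rev}(S)$.*

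For the space constrained problem, we round the values in the usual way. Discard the products with $c_j>C$, and let $w_{\max}$ be the largest value of a sale. We may assume $w_{\max}>0$, and clearly $w_{\max}\le\mathrm{OPT}_c$. For $0<\epsilon<1$, set

$$\tilde w(j,g)=\Big\lfloor \frac{m\,w(j,g)}{\epsilon\, w_{\max}}\Big\rfloor. \tag{1}$$

A consistent set has rounded value at most $m^2/\epsilon$, and rounding costs it at most $\epsilon w_{\max}$ in the original scale. Thus a $\rho$-approximation for $\tilde w$ gives revenue at least $(1-\epsilon)\mathrm{OPT}_c/\rho$. In the rest of this section, $\tilde w$ is defined with $\epsilon=1/2$.

### 2.1 Confining Products to Few Blocks

Our algorithm has two steps, which it applies recursively. It cuts the line into blocks and branches until most products can affect at most $s$ blocks. It then splits the problem into independent subproblems on single blocks. We begin with the branching step.

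Fix an integer $M\ge2$ and let $L=(s+1)(2M)^{s+2}$. Let $U$ be a set of sales with $p=|P(U)|\ge L$. Suppose that its classes lie in an interval that is partitioned into at most $M$ subintervals, called *blocks*. Put $h=\lfloor p/L\rfloor$, so that $h\ge p/(2L)$ and $h\geq 1$.

For $V\subseteq U$, a product $k\in P(V)$ is *active* in block $B$ if $k\succeq_g j$ for some $(j,g)\in V$ with $g\in B$. It is *wide* if it is active in at least $s+1$ blocks. Both notions depend on $V$, and shrinking $V$ never makes a product active. A product $j$ *dominates* $k$ on $B$ if $j\succ_gk$ for all $g\in B$.

**Lemma 2.2.** *Suppose that $V$ has more than $p/M$ wide products. Then there are a block $B$ and a product $k$ such that, among the products active in $B$, at least $h$ dominate $k$ on $B$ and at least $h$ are dominated by $k$ on $B$.*

*Proof.* There are at most $M^{s+1}$ sets of $s+1$ blocks. Hence there are $s+1$ blocks and a set $T$ of products, each active in all of these blocks, with

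$$|T|>p/M^{s+2}\ge(s+1)2^{s+2}h.$$

Suppose that the lemma fails. Then, on each of these blocks, each $k\in T$ either dominates fewer than $h$ members of $T$ or is dominated by fewer than $h$ members of $T$. For each $k$, record one alternative that holds on each block. Some set $T'\subseteq T$ with $|T'|>2(s+1)h$ has a common record.

On each of the $s+1$ blocks, at most $(h-1)|T'|$ pairs from $T'$ are related by domination. A pair that is unrelated on a block flips inside that block. No pair flips $s+1$ times, so every pair is related on some block. Therefore

$$\binom{|T'|}{2}\le(s+1)(h-1)|T'|.$$

This gives $|T'|\le2(s+1)(h-1)+1$, a contradiction. □

**Lemma 2.3.** *In time $2^{O(LM)}$, we can find at most $2^{2LM}$ subsets of $U$, each with at most $p/M$ wide products, such that every consistent $X\subseteq U$ is contained in one of them.*

*Proof.* Start with $V=U$. While a current set $V$ has more than $p/M$ wide products, take $B$ and $k$ from Lemma 2.2 and replace $V$ by two sets:

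- $V'$ omits all sales of the products that dominate $k$ on $B$.
- $V''$ omits all sales $(j,g)$ with $g\in B$ and $k\succeq_gj$.

Let $X\subseteq V$ be consistent. If $X\not\subseteq V''$, then $X$ contains a sale $(j,g)$ with $g\in B$ and $k\succeq_gj$. Every product that dominates $k$ on $B$ beats $j$ at $g$, so it is not in $P(X)$. Hence $X\subseteq V'$.

To bound the depth of the branching, count the pairs consisting of a product and a block in which it is active. There are at most $pM$ initially. In $V'$, at least $h$ products that were active in $B$ have disappeared. In $V''$, no product dominated by $k$ on $B$ remains active in $B$. The count thus falls by at least $h$ in both branches, and the depth is at most $pM/h\le2LM$. □

### 2.2 Solving the Space Constrained Assortment Problem

Fix a set $V$ from Lemma 2.3, and let $V_{\rm wide}$ consist of its sales of wide products. For a set $\mathcal A$ of blocks and $B\in\mathcal A$, let

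$$V_{\mathcal A,B}=\{(j,g)\in V:\ g\in B,\text{ and } j\text{ is active in no other block of }\mathcal A\}.$$

Here activity is measured in $V$. The next lemma shows that these subproblems are independent and can retain a constant share of the value.

**Lemma 2.4.** *(a) For fixed $\mathcal A$, the sets $P(V_{\mathcal A,B})$ are disjoint. If $Y_B\subseteq V_{\mathcal A,B}$ is consistent for each $B\in\mathcal A$, then $\bigcup_BY_B$ is consistent.*

*(b) For every $X\subseteq V\setminus V_{\rm wide}$, some $\mathcal A$ satisfies $\sum_{B\in\mathcal A}\tilde w(X\cap V_{\mathcal A,B})\ge\tilde w(X)/(3s)$.*

*Proof.* Let $(j,g)\in V_{\mathcal A,B}$ and $k\in P(V_{\mathcal A,B'})$ with $B'\ne B$. Since $k$ is not active in $B$, we have $j\succ_gk$. This proves (a).

For (b), put each block in $\mathcal A$ independently with probability $1/s$. If $(j,g)\in X$ and $g\in B$, then $j$ is active in $B$ and in at most $s-1$ other blocks. The sale is therefore counted with probability at least $\frac1s(1-\frac1s)^{s-1}\ge\frac1{3s}$. □

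Applying the two steps recursively gives our main algorithmic result.

**Theorem 2.5.** *Let $s\ge1$ and $M\ge2$ be integers, and let $D=\lceil\log_Mn\rceil+\lceil\log_Mm\rceil$. The space constrained problem under the $s$-flips model has a deterministic $2(3s+1)^D$-approximation that runs in time $2^{O(LM(D+1))}$, where $L=(s+1)(2M)^{s+2}$.*

*Proof.* A *$\rho$-menu* for $U$ is a list of consistent subsets of $U$ with the following property: for every consistent $X\subseteq U$, some listed $Y$ satisfies

$$C(P(Y))\le C(P(X))\quad\text{and}\quad\tilde w(Y)\ge\tilde w(X)/\rho.$$

It suffices to keep one set of least space for each rounded value, so our menus have at most $2m^2+1$ entries.

Say that $U$ has type $(d_1,d_2)$ if $|P(U)|\le M^{d_1}$ and its classes lie in an interval of at most $M^{d_2}$ classes. We construct a $(3s+1)^{d_1+d_2}$-menu for such a set by induction on $d_1+d_2$.

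If $d_2=0$, every consistent subset has at most one element, and we list them all. If $|P(U)|<L$, which includes the case $d_1=0$, we enumerate all $S\subseteq P(U)$ and list the sales in $U$ that $S$ makes. Both lists are 1-menus.

Otherwise, cut the interval into at most $M$ blocks of at most $M^{d_2-1}$ classes each, and apply Lemma 2.3. For each resulting set $V$, do the following.

1. Compute a menu for $V_{\rm wide}$, which has type $(d_1-1,d_2)$.
2. For each $\mathcal A$ and $B\in\mathcal A$, compute a menu for $V_{\mathcal A,B}$, which has type $(d_1,d_2-1)$.
3. For each $\mathcal A$ and each attainable total rounded value, find a union of least space that takes one entry from each of the menus in step 2.

By Lemma 2.4(a), the unions in step 3 are consistent, and their spaces and values are additive. Step 3 is therefore the standard knapsack dynamic program. The menu for $U$ collects the sets found in steps 1 and 3.

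To verify it, let $X\subseteq U$ be consistent, and take $V\supseteq X$. If $\tilde w(X\cap V_{\rm wide})\ge\tilde w(X)/(3s+1)$, step 1 supplies the required set. Otherwise, Lemma 2.4(b) applied to $X\setminus V_{\rm wide}$ gives an $\mathcal A$ with

$$\sum_{B\in\mathcal A}\tilde w(X\cap V_{\mathcal A,B})\ge\frac{\tilde w(X)}{3s+1}.$$

The sets $X\cap V_{\mathcal A,B}$ use disjoint products, so their spaces sum to at most $C(P(X))$. By the induction hypothesis, step 3 then supplies the required set.

The set of all sales has type $(\lceil\log_Mn\rceil,\lceil\log_Mm\rceil)$. We return $P(Y)$ for the best feasible entry $Y$ of its menu. The rounding loses a further factor of two. Each call makes at most $2^{2LM}(1+M2^M)$ recursive calls, and the depth is at most $D$, which gives the running time. □

**Corollary 2.6.** *Fix $s$. The space constrained problem under the $s$-flips model has:*

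*(a) an $n^\epsilon$-approximation in polynomial time, for every fixed $\epsilon>0$;*

*(b) an $n^{\kappa_s/(\tau\log\log n)}$-approximation in time $2^{O(\log^\tau n)}$, for every fixed $\tau\ge2$, where $\kappa_s$ depends only on $s$;*

*(c) a constant factor approximation in time $2^{O(n^\epsilon)}$, for every fixed $\epsilon>0$.*

*Proof.* Instances with bounded $n$ can be solved by enumeration, so let $n$ be large. Then $nm\le n^4$, so $D\le2+4\log n/\log M$. The ratio is at most

$$2(3s+1)^2\,n^{4\log(3s+1)/\log M}.$$

Also, $LM=O(M^{s+3})$. For (a), take $M$ to be a large constant. For (b), take $M=\lfloor(\log n)^{(\tau-1)/(s+3)}\rfloor$ and use $\tau-1\ge\tau/2$. For (c), take $M=\lfloor n^{\epsilon/(s+3)}\rfloor$, so that $D$ is bounded. □

## 3 The Two Flips Model

We now show that the case $s=2$ can be solved exactly. We first normalize the instance by adding classes of weight zero. Append a class with the same list as class 1. This adds a flip only to the pairs that flipped once. Then connect consecutive lists by shortest sequences of adjacent swaps, which adds no flips, and merge consecutive equal lists.

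After these changes, consecutive lists differ by one adjacent swap, the first and last lists agree, and every pair flips zero or two times. In particular, $m=O(n^2)$. We ignore the trivial case $m=1$. If the classes are placed on a circle, then the classes at which one option beats another form an arc.

### 3.1 The Structure of an Assortment

Fix an assortment $S$, and let $W\subseteq S\cup\{0\}$ be the options that win at least one class. Consider classes $\alpha<\beta$ with winners $a$ and $b$. The classes in the open interval $(\alpha,\beta)$ are called *inner*. A *witness* for $(\alpha,\beta)$ is an option $d\in W$ that beats both $a$ and $b$ at some inner class, and also at some class outside $[\alpha,\beta]$. The interval is *clean* if it has no witness. We use two observations.

**(O1)** *If $d$ is a witness, then $a\ne b$, and at every class $d$ beats $a$ or $b$.* The two classes in the definition cut the circle into two arcs, one containing $\alpha$ and one containing $\beta$. Since $d$ beats $a$ at both classes but not at $\alpha$, it beats $a$ on the whole arc containing $\beta$. Likewise, it beats $b$ on the whole arc containing $\alpha$. As $d$ does not beat $b$ at $\beta$, we have $a\ne b$.

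**(O2)** *If $(\alpha,\beta)$ is clean and $d\in W$ beats both $a$ and $b$ at an inner class, then $d$ beats both only at inner classes. In particular, $d$ wins only inner classes.* This follows from cleanness, together with the fact that $a$ wins $\alpha$ and $b$ wins $\beta$.

**Lemma 3.1.** *If $(\alpha,\beta)$ is clean and $\beta\ge\alpha+2$, then there is an inner class $\gamma$ such that $(\alpha,\gamma)$ and $(\gamma,\beta)$ are clean.*

*Proof.* Suppose first that $a$ wins an inner class $\gamma$. Then $(\alpha,\gamma)$ is clean by (O1). A witness $d$ for $(\gamma,\beta)$ would beat $a$ and $b$ at some $x\in(\gamma,\beta)$ and some $y\notin[\gamma,\beta]$. By (O2), $y\in(\alpha,\gamma)$. The pair $\{a,d\}$ would then flip three times along $\alpha<y<\gamma<x$. So $(\gamma,\beta)$ is also clean. The case in which $b$ wins an inner class is symmetric.

Now suppose that neither $a$ nor $b$ wins an inner class. We choose classes $z_a,z_b\in[\alpha,\beta]$ and a class $z$ that is not inner.

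- If $a=b$, let $z_a=z_b=\alpha+1$ and $z=\alpha$.
- If $a\ne b$, this pair flips exactly once within $[\alpha,\beta]$, say between $z_a$ and $z_b=z_a+1$. Its other flip lies within $[1,\alpha]$ or $[\beta,m]$. Let $z$ be either class of that flip.

At each of these three classes, $a$ and $b$ are equal or adjacent in the list. The members of $W$ that beat $a$ at $z_a$ are exactly those that beat $b$ at $z_b$. Call this set $I$.

If $I$ were empty, then $a$ would win $z_a$ and $b$ would win $z_b$, and at least one of these classes is inner. So $I$ is nonempty. It follows that $z_a\ne\alpha$, so $z_a$ is inner. Every member of $I$ beats both $a$ and $b$ at $z_a$. By (O2), it wins only inner classes and does not beat both at $z$. By adjacency, it lies below both at $z$.

Let $k$ be the best member of $I$ at $z$, and let $\gamma$ be a class that $k$ wins. Suppose that $d$ is a witness for $(\alpha,\gamma)$. By (O1), $d$ beats $a$ or $k$ at every class. Since $k\succ_{z_a}a$, we get $d\succ_{z_a}a$, so $d\in I$. Since $a\succ_zk$, we get $d\succ_zk$. This contradicts the choice of $k$. The same argument, with $b$ and $z_b$, shows that $(\gamma,\beta)$ is clean. □

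### 3.2 The Fixed Cost Assortment Problem

Lemma 3.1 suggests a dynamic program with states $(\alpha,a,\beta,b)$, where $\alpha<\beta$ are classes and $a,b\in N^+$. Write $a\vee_gb$ for the better of $a$ and $b$ at class $g$. A pair $(\gamma,k)$ with $\alpha<\gamma<\beta$ and $k\in N^+$ is *admissible* for this state if:

1. $k\succeq_\gamma a$, $k\succeq_\gamma b$ and $k\succeq_\gamma0$;
2. $k\preceq_ga\vee_gb$ for all $g\notin(\alpha,\beta)$;
3. $b\preceq_ga\vee_gk$ for all $g\in(\alpha,\gamma)$, and $a\preceq_gk\vee_gb$ for all $g\in(\gamma,\beta)$.

Set $F(\alpha,a,\alpha+1,b)=0$. For $\beta\ge\alpha+2$, let

$$F(\alpha,a,\beta,b)=\max_{(\gamma,k)\text{ admissible}}\Big\{\lambda_\gamma r_k-f_k\mathbb 1_{k\notin\{a,b\}}+F(\alpha,a,\gamma,k)+F(\gamma,k,\beta,b)\Big\}, \tag{2}$$

where an empty maximum is $-\infty$.

**Theorem 3.2.** *Under the 2-flips model, normalized as above,*

$$\mathrm{OPT}_f=\max_{a\succeq_10}\big\{(\lambda_1+\lambda_m)r_a-f_a+F(1,a,m,a)\big\}. \tag{3}$$

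*The fixed cost and cardinality constrained problems can be solved in polynomial time, and the space constrained problem has an FPTAS.*

*Proof.* A *run* from a state is a complete recursive choice of admissible pairs. Choosing $(\gamma,k)$ *labels* class $\gamma$ with $k$, and it *charges* $k$ if $k\notin\{a,b\}$. In (3), we also label classes $1$ and $m$ with $a$, and we charge $a$.

We first show that every run describes the true choices from some assortment. Let $T$ consist of $a$, $b$ and the labels of a run from $(\alpha,a,\beta,b)$. We claim that:

- at each inner class, the label is the best option in $T\cup\{0\}$;
- at every other class $g$, the best option in $T$ is $a\vee_gb$.

This is trivial when $\beta=\alpha+1$. Otherwise, let $(\gamma,k)$ be the first choice, and apply the claim inductively to the sets $T_1$ and $T_2$ of the left and right subruns. At a class that is not inner, and also at $\gamma$, the best option in $T=T_1\cup T_2$ is the best of $a,k,b$. Conditions 2 and 1 give the claim at these classes. At $g\in(\alpha,\gamma)$, the best option in $T_2$ is $k\vee_gb$. By condition 3, it is no better than $a\vee_gk\in T_1$, so the label of $g$ remains best. The case $g\in(\gamma,\beta)$ is symmetric.

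For a run in (3), the labels are therefore the winners under the assortment $T\setminus\{0\}$. Each product in this assortment is charged at least once. Hence the right side of (3) is at most $\mathrm{OPT}_f$.

Conversely, fix any assortment. For a clean interval $(\alpha,\beta)$ with winners $a,b$, let $W(\alpha,\beta)$ be the winners of its inner classes, other than $a$ and $b$. We claim that some run from $(\alpha,a,\beta,b)$ labels every inner class with its winner and charges exactly the members of $W(\alpha,\beta)$, once each.

For $\beta\ge\alpha+2$, take $\gamma$ from Lemma 3.1, and let $k$ be its winner. Condition 1 is clear. Condition 2 is trivial if $k\in\{a,b\}$ and follows from (O2) otherwise. If $b\notin\{a,k\}$, then $b$ beats both $a$ and $k$ at $\beta$, so by cleanness it does not beat both anywhere in $(\alpha,\gamma)$. This and the symmetric statement give condition 3.

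By (O2), the members of $W(\alpha,\gamma)$ win only in $(\alpha,\gamma)$, and those of $W(\gamma,\beta)$ win only in $(\gamma,\beta)$. Thus $W(\alpha,\beta)$ is the disjoint union of these two sets and $\{k\}\setminus\{a,b\}$. The claim follows by induction. The interval $(1,m)$ is clean and its ends have the same winner, so (3) holds.

There are polynomially many states and choices, so (3) can be evaluated in polynomial time. We have shown that every run charges each product of its assortment at least once, and that every assortment has a run charging only its winners, once each. For the cardinality constraint, we may therefore add the number of charged products to the state and maximize revenue. For the space constraint, we add the total rounded value (1) to the state and minimize the total space charged. This takes time polynomial in the input length and $1/\epsilon$, and earns at least $(1-\epsilon)\mathrm{OPT}_c$. □

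The space constrained problem is NP-hard already for one flip (Feldman and Paul 2019), so the FPTAS cannot be replaced by an exact polynomial-time algorithm unless P = NP.

## 4 The Three Flips Model

We use ETH (Impagliazzo and Paturi 2001) only through its consequence that 3SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. We assume that clauses are not repeated, so an input formula has size polynomial in $\nu$.

### 4.1 The Unconstrained Assortment Problem

We identify a family of graphs whose independent sets can be encoded with three flips, and we show that it is closed under a product that amplifies gaps. Write $\mathrm{ind}(G)$ for the size of a largest independent set of $G$.

A *schedule* for a graph on the vertices $1,\dots,n$ is a sequence $\succ_1,\dots,\succ_n$, where $\succ_i$ ranks $\{1,\dots,i\}$, with the following properties.

**(S1)** For $j<i$, we have $j\succ_ii$ if and only if $ij$ is an edge.

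**(S2)** For $j<k$, write down $j$, followed by the better of $j$ and $k$ under each of $\succ_k,\dots,\succ_n$. This sequence changes value at most three times.

**Lemma 4.1.** *From a graph $G$ on $n$ vertices with a schedule, we can construct in polynomial time a 3-flips instance with $n$ products such that $\mathrm{ind}(G)\le\max_S\mathrm{Rev}(S)\le\mathrm{ind}(G)+\frac12$. In this instance, the no-purchase option never moves above a product.*

*Proof.* Class $i$ lists the products $1,\dots,i$ in the order $\succ_i$, then $0$, and then $i+1,\dots,n$. By (S2), two products flip at most three times. Each product moves above $0$ at most once and stays there.

Set $r_i=(2n)^i$ and $\lambda_i=1/r_i$. By (S1), class $i$ contributes $1$ if $i\in S$ and $S$ contains no earlier neighbor of $i$. Otherwise, it contributes at most $1/(2n)$. The indices of the classes that contribute $1$ form an independent set, which equals $S$ when $S$ is independent. □

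The lexicographic product $G[H]$ has a vertex $(i,u)$ for each vertex $i$ of $G$ and $u$ of $H$. Vertices $(i,u)$ and $(j,v)$ are adjacent if $ij$ is an edge of $G$, or if $i=j$ and $uv$ is an edge of $H$. An independent set of $G[H]$ consists of an independent set of $H$ over each vertex of an independent set of $G$. Hence $\mathrm{ind}(G[H])=\mathrm{ind}(G)\,\mathrm{ind}(H)$.

**Lemma 4.2.** *From schedules for $G$ and $H$, we can construct a schedule for $G[H]$ in polynomial time.*

*Proof.* Order the vertices lexicographically. To form the ranking at stage $(i,u)$, start from the ranking of $G$ at stage $i$. Replace each $j<i$ by its copy of $H$, ranked as in the last stage of $H$. Replace $i$ by $(i,1),\dots,(i,u)$, ranked as in stage $u$ of $H$. Property (S1) is inherited from the two schedules.

For two vertices in different copies $j<k$, the sequence in (S2) is that of $j,k$ in $G$, with entries repeated. For two vertices in the same copy, it is their sequence in $H$, with its last entry repeated. Neither operation adds a change. □

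**Lemma 4.3.** *Given a formula with $q$ clauses of three literals each, we can construct in polynomial time a graph $G$ on $9q$ vertices, together with a schedule, such that $\mathrm{ind}(G)$ equals $3q$ plus the maximum number of simultaneously satisfiable clauses.*

*Proof.* See Appendix A.1. □

**Theorem 4.4.** *Consider the unconstrained problem under the 3-flips model. The following hold even if the no-purchase option never moves above a product.*

*(a) Unless P = NP, it has no polynomial-time constant factor approximation.*

*(b) Under ETH, there is an absolute constant $\kappa>0$ such that, for every fixed $\tau\ge1$, it has no $n^{\kappa/(\tau\log\log n)}$-approximation that runs in time $2^{O(\log^\tau n)}$.*

*Proof.* The PCP theorem (Arora et al. 1998) gives a constant $\delta\in(0,1)$ and a polynomial-time reduction from 3SAT to formulas with three literals per clause. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, at most a $1-\delta$ fraction of the clauses can be satisfied.

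Apply this reduction to an input with $\nu$ variables, obtaining $q$ clauses. For large $\nu$, we have $9q\le\nu^K$, where $K$ is an absolute constant. Take the graph of Lemma 4.3, form its $t$-th lexicographic power by Lemma 4.2, and apply Lemma 4.1. The instance has $n=(9q)^t$ products. Its optimum is at least $(4q)^t$ if the input is satisfiable, and at most $2((4-\delta)q)^t$ otherwise. With $\mu=4/(4-\delta)$, any approximation with ratio below $\mu^t/2$ therefore decides satisfiability. Taking $t$ constant proves (a).

For (b), take $t=\lceil\nu^{1/(2\tau)}\rceil$. Then $t\le\log n\le Kt\log\nu$. It follows that $\log^\tau n=o(\nu)$ and $\log\log n\ge(\log\nu)/(2\tau)$, and so

$$n^{\kappa/(\tau\log\log n)}\le2^{2K\kappa t}. \tag{4}$$

Choose $\kappa$ with $2^{2K\kappa}<\mu$. For large $\nu$, the ratio in (4) is below $\mu^t/2$. The supposed algorithm would thus decide 3SAT in time $2^{o(\nu)}$. □

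For fixed $s\ge3$ and $\tau\ge2$, Corollary 2.6(b) and Theorem 4.4(b) show that, under ETH, the best ratio in time $2^{O(\log^\tau n)}$ is $n^{\Theta(1/(\tau\log\log n))}$. This holds for both the unconstrained and the space constrained problem.

### 4.2 The Fixed Cost Assortment Problem

The algorithm of Section 2 may keep a product while giving up some of its sales. With fixed costs, a product may need sales in two distant places to be profitable. We use these two places to represent the two ends of an edge.

A *Label Cover* instance $\Gamma$ consists of a bipartite multigraph $(V_1,V_2,E)$, an ordered alphabet $\Sigma$ with $|\Sigma|\ge2$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge. For each $a$, there is at most one $b$ with $(a,b)\in\Pi_e$. A labeling of the vertices satisfies $e=(x,y)$ if the labels of $x$ and $y$ form a pair in $\Pi_e$. Let $\mathrm{sat}(\Gamma)$ be the maximum number of satisfied edges. The *value* of $\Gamma$ is $\mathrm{sat}(\Gamma)/|E|$, and its *size* is $|V_1|+|V_2|+|E|+|\Sigma|$. We exclude the trivial case in which all relations are empty.

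**Proposition 4.5.** *Let $R=|V_2||\Sigma||E|$. From $\Gamma$, we can construct in polynomial time a 3-flips instance with $R\le n\le R|E||\Sigma|$ products and all $f_j=1$, such that*

$$R\cdot\mathrm{sat}(\Gamma)\le\mathrm{OPT}_f\le3R\cdot\mathrm{sat}(\Gamma).$$

*Proof.* Create a product $(i,e,a,b)$ for each *round* $i\in\{1,\dots,R\}$, each edge $e=(x,y)$ and each $(a,b)\in\Pi_e$. Index the products in lexicographic order of $(i,x,a)$, breaking ties arbitrarily. An earlier product *conflicts* with a later one if either

- they have the same $y$, and the earlier one has the larger $b$; or
- they have the same $(i,x)$, and the earlier one has the smaller $a$.

Let $Z$ be the largest size of a conflict-free set. Repeating an optimal labeling in every round shows that $Z\ge R\cdot\mathrm{sat}(\Gamma)$.

Conversely, consider any conflict-free set. Within a round, it uses at most one label for each $x$, and hence at most one product for each edge. The labels that it uses for a given $y$ are nondecreasing in index order. So there are at most $|V_2||\Sigma|$ rounds in which some $y$ receives two labels, and these rounds contain at most $|V_2||\Sigma||E|=R$ products in total. In every other round, the products correspond to distinct edges satisfied by a single labeling. Thus

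$$R\cdot\mathrm{sat}(\Gamma)\le Z\le R\,(\mathrm{sat}(\Gamma)+1). \tag{5}$$

We now give each product two classes, whose lists are recorded from one evolving list. To *lift* a product is to move it from below $0$ to a position above $0$, leaving the order of the other options unchanged.

*First pass.* Process the vertices $y\in V_2$ one at a time. Lift the products of $y$ in index order, keeping the products above $0$ sorted by decreasing $b$ and then by decreasing index. After lifting $j$, record the list as the first class of $j$. When $y$ is finished, move $0$ to the top.

*Second pass.* Lift all products in index order, keeping the products above $0$ sorted by decreasing $(i,x)$, then by increasing $a$, and then by decreasing index. After lifting $j$, record the list as the second class of $j$.

The initial list has $0$ on top, followed by the products in the order of their first lifts. Two products change order only when one of them is lifted, which happens four times. The first of these lifts moves the product that is already higher, so they flip at most three times. A product passes $0$ at most three times: up, down and up. We therefore have a 3-flips model.

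In both classes of $j$, only products with index at most $j$ lie above $0$. The products that beat $j$ in at least one of these classes are exactly the earlier products that conflict with $j$. Set $r_j=(4n)^j$, and give both classes of $j$ the weight $1/r_j$. Such a class contributes $1$ if $j$ wins it, and at most $1/(4n)$ otherwise. Contributions of the second kind total at most $1/2$.

Apart from these contributions, an offered product earns a profit of $1$ if it wins both of its classes, and at most $0$ otherwise. The products that win both of their classes form a conflict-free set. In a conflict-free assortment, every product does so. Hence $Z\le\mathrm{OPT}_f\le Z+\frac12$, and the result follows from (5). □

We combine this reduction with two published results.

- Moshkovitz and Raz (2010) reduce 3SAT to Label Cover instances of almost linear size, with an alphabet that depends only on the error. In particular, there is an absolute constant $K$ with the following property. For every fixed $\eta>0$ and all large $\nu$, 3SAT on $\nu$ variables reduces in polynomial time to distinguishing value $1$ from value at most $\eta$ in instances of size at most $\nu^K$.
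- Dinur and Steurer (2014, Corollary 1.3) show that if $\Gamma$ has value at most $\eta$, then its parallel repetition $\Gamma^{\otimes t}$ has value at most $(4\eta)^{t/4}$. The vertices, edges and labels of $\Gamma^{\otimes t}$ are $t$-tuples of those of $\Gamma$, and an edge is satisfied if all its coordinates are.

**Theorem 4.6.** *Assume ETH, and fix any constants $\kappa>0$ and $\tau\ge1$. The fixed cost problem under the 3-flips model has no $n^{\kappa/\log\log n}$-approximation that runs in time $2^{O(\log^\tau n)}$, even when all fixed costs are equal.*

*Proof.* Choose $\eta$ with $(4\eta)^{-1/4}>2^{10K\kappa\tau}$. Reduce a formula on $\nu$ variables to $\Gamma$, let $t=\lceil\nu^{1/(2\tau)}\rceil$, and apply Proposition 4.5 to $\Gamma^{\otimes t}$. This repeated instance has size at most $\nu^{Kt}$, and its value is either $1$ or at most $(4\eta)^{t/4}$. Any approximation with ratio below $(4\eta)^{-t/4}/3$ therefore decides satisfiability.

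The number of products satisfies $2^t\le n\le\nu^{5Kt}$. As in (4), we obtain $\log^\tau n=o(\nu)$ and $n^{\kappa/\log\log n}\le2^{10K\kappa\tau t}$. For large $\nu$, this ratio is below $(4\eta)^{-t/4}/3$, contradicting ETH. □

Fix $s\ge3$. Corollary 2.6(b) gives a quasi-polynomial algorithm for the space constrained problem with ratio $\rho=n^{O(1/\log\log n)}$. Under ETH, Theorem 4.6 shows that no quasi-polynomial algorithm for the fixed cost problem attains any fixed power of $\rho$.

## 5 Conclusion

Allowing a product to flip back once preserves the tractability of the sequential flips model. A third flip removes all polynomial-time constant factor guarantees unless P = NP. Even so, for any fixed number of flips, the space constrained problem remains far more approximable than under arbitrary lists.

Two questions remain. First, our matching bounds concern quasi-polynomial time. In polynomial time, for fixed $s\ge3$, there is a gap between the ratio $n^\epsilon$ and the ETH lower bound $n^{\Omega(1/\log\log n)}$. Second, our algorithms apply to utilities that are polynomials of bounded degree, but our hard instances are abstract preference lists. We do not know whether the lower bounds hold for cubic utilities.

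## A Proofs

### A.1 Proof of Lemma 4.3

*The graph.* For a variable $x$ with $d_x$ occurrences, create $d_x$ *copies* of the literal $x$ and $d_x$ copies of $\neg x$. Join every copy of $x$ to every copy of $\neg x$. For each clause, create a triangle with one *occurrence vertex* for each of its literals. Join each occurrence vertex to one copy of the opposite literal, called its *partner*, using distinct partners throughout. There are $6q$ copies and $3q$ occurrence vertices.

Given an assignment, take all $3q$ copies of true literals and one true occurrence from each satisfied clause. This set is independent.

Conversely, given an independent set $J$, choose an assignment that makes all copies in $J$ true. Every false occurrence in $J$ has its own true partner outside $J$. The copies and false occurrences in $J$ therefore number at most $3q$ together. The true occurrences in $J$ belong to distinct satisfied clauses. This proves the formula for $\mathrm{ind}(G)$.

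*The schedule.* First add the copies, one variable at a time, without reordering earlier vertices. For variable $x$, put each copy of $x$ on top. Then insert each copy of $\neg x$ directly below the $d_x$ copies of $x$.

Next add the occurrence vertices, one clause at a time. Let a clause have vertices $o_1,o_2,o_3$ with partners $y_1,y_2,y_3$. When $o_i$ is added, move $y_i,o_1,\dots,o_i$ to the top in this order, and keep the order of all other vertices. In both phases, the vertices above a new vertex are exactly its earlier neighbors. Hence (S1) holds.

For (S2), there are three kinds of pairs.

- *Two copies.* Their sequence changes at most once in the first phase. Afterwards, it changes only when one of them is moved to the top, and each is moved at most once.
- *Two occurrence vertices.* Their sequence never changes if they belong to the same clause, and changes once otherwise.
- *A copy $y$ and an occurrence vertex $o$.* Their sequence starts with $y$. It can return from $o$ to $y$ only when $y$ is moved to the top, which happens at most once.

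In every case, there are at most three changes. □
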